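\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand\xx{\boldsymbol{x}}
\newcommand\yy{\boldsymbol{y}}
\newcommand\ww{\boldsymbol{w}}
\newcommand\zz{\boldsymbol{z}}
\newcommand\ee{\boldsymbol{e}}
\newcommand\PP{\boldsymbol{P}}
\newcommand\MM{\boldsymbol{M}}
\newcommand\one{\mathbf{1}}
\newcommand\Sh{\mathsf{S}}

\begin{document}

\title{Rock-Paper-Scissors with Unequal Environmental Feedback:\\
Parameter Ranges in which Cycling Requires Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mai, Panageas, Ratcliff, Vazirani and Yunker studied $n$ species playing rock-paper-scissors in an environment that helps rare species. They proved that almost every trajectory is recurrent when all species are helped with the same strength, and they asked what happens when species $i$ has its own strength $\mu_i>0$. Their simulations suggested that the system still cycles. We prove that in several ranges of parameters it cycles \emph{if and only if} all the $\mu_i$ are equal. For three species this holds whenever the strengths are below an absolute constant, whatever their ratios, and whenever they are within a factor of two, whatever their size. For every $n\ge3$ it holds near $(m,\dots,m)$, for all but finitely many $m\in(0,2]$. In these ranges, unequal strengths send a set of trajectories of positive measure to the boundary of the joint population-environment space. For arbitrary strengths, almost every trajectory either is recurrent or tends to that boundary, and every species keeps a positive share on time average.
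\end{abstract}

\section{Introduction}

Non-transitive competition is a standard explanation for the coexistence of species, and replicator dynamics in zero-sum games is its simplest mathematical form. If such a game has an interior equilibrium, almost every trajectory keeps coming back arbitrarily close to where it started \cite{AL,PS,MPP,BP}. Real payoffs, however, respond to the population, as in the model of Weitz et al.\ \cite{W}.

Our starting point is the model of Mai et al.\ \cite{Mai} (see also \cite{MaiEC}). There, $n$ species play a rock-paper-scissors (RPS) game whose payoff matrix is a mixture of $n$ matrices. The $i$-th matrix gives species $i$ an advantage $\mu$, and its weight grows while species $i$ is rare. The main theorem of \cite{Mai} says that almost every trajectory is recurrent. Its authors ask whether this survives when each matrix has its own parameter $\mu_i$, report simulations in favor of this, and pose the problem of separating the parameters that cycle from those that do not.

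The closest later result is due to Skoulakis et al.\ \cite{Sk}. They write the model as a polymatrix game between population and environment, and prove recurrence for all rescaled zero-sum polymatrix games with an interior equilibrium. That game is rescaled zero-sum only when the $\mu_i$ are equal. Recurrence is also known for periodic zero-sum games with a fixed interior equilibrium \cite{F} and for harmonic games \cite{LMP}. As far as we know, the question of \cite{Mai} had not been decided for any unequal positive $\mu_i$. There is no obvious obstruction to cycling: for all $\mu_i>0$ the species play a zero-sum game at each instant, there is an interior equilibrium, and the flow preserves volume.

We answer the question in the negative, and strengthen the theorem of \cite{Mai} to an equivalence in the following ranges. In each, the system cycles exactly when $\mu_1=\dots=\mu_n$.
\begin{enumerate}
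\item Three species, with all $\mu_i$ below an absolute constant and arbitrary ratios.
\item Three species, with ratios at most $2$ and arbitrary size.
\item Any $n\geq 3$, with all $\mu_i$ sufficiently close to a value $m\le2$ outside a finite set. The restriction $m\le 2$ can be dropped if only one species deviates from the others.
\end{enumerate}
For all $n\ge3$ and all positive parameters, we also show that almost every non-recurrent trajectory tends to the boundary, and that diversity survives on time average.

\smallskip
\noindent
\textbf{Our techniques:} In logarithmic coordinates, and seen from far away, the flow is piecewise linear. This is the familiar link between replicator and best-response dynamics \cite{GH,HSV}. We find two mechanisms of escape in the piecewise linear system.

The first is a cycle of $2n$ pure states. It is known that such a cycle attracts an open set when its return matrix has a dominant eigenvalue greater than $1$ with an admissible eigenvector \cite{KS,Pod,BiP}; we prove the version we need. Our contribution is the spectral analysis. For equal parameters all eigenvalues have modulus $1$, and in ranges 2 and 3 every inequality among the parameters makes the cycle attracting in \emph{backward} time. A theorem of Hopf \cite{Hopf} then gives escape in forward time. The theme that volume-preserving game dynamics need not behave like a Hamiltonian system goes back to Hofbauer \cite{Hof}.

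The second mechanism handles large ratios, and is in the spirit of classical averaging. Under weak feedback the population rotates quickly and the environment slowly. We show that each slow rotation pushes the environment outward by an amount that is, to leading order, a sum of squares vanishing only for equal parameters. This produces a trapping cone, and a volume count finishes the proof.

\subsection{Model}
\subsubsection{Classic RPS}
There are $n\ge3$ species, indexed modulo $n$, with frequencies $\xx$. Species $i+1$ beats species $i$, so the payoff matrix $\PP$ is given by $(\PP\xx)_i=x_{i-1}-x_{i+1}$. It is antisymmetric and $\PP\one=0$.

\subsubsection{Dynamic payoff matrix}
Fix $\mu_1,\dots,\mu_n>0$. The matrix favoring species $i$ is $\PP_i=\PP+\mu_i(\ee_i\one^\top-\one\ee_i^\top)$. The environment is a probability vector $\ww$, and the current payoff matrix is $\sum_iw_i\PP_i$. The equations of \cite{Mai} become
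\begin{equation}\label{eq:dyn}
x_i'=x_i\Big(x_{i-1}-x_{i+1}+\mu_iw_i-\sum_j\mu_jw_jx_j\Big),\qquad
w_i'=w_i\Big(\sum_jw_jx_j-x_i\Big).
\end{equation}

\smallskip
\noindent
\textbf{Notation:} $\Delta_n$ is the probability simplex, $\ee_i$ is a unit vector and $\one$ is the all-ones vector. We put $\MM=\mathrm{diag}(\mu_i)$ and $a_i=1+\mu_i$, and write $\mu_{\min},\mu_{\max}$ for the extreme parameters. The orthogonal projection onto $V=\one^\perp$ is $\Pi$, and $\nu$ is Lebesgue measure. Initial positions always lie in the interior of $\Delta_n\times\Delta_n$.

\section{Preliminaries}
\subsection{Dynamical Systems}
Let $\phi_t$ be the flow of a bounded smooth vector field on $\mathbb R^N$. By Liouville's theorem it preserves volume if the field has divergence zero.

\begin{definition}
A point $p$ is \emph{recurrent} if $\phi_{t_k}(p)\to p$ for some $t_k\to+\infty$. It is \emph{escaping} if $|\phi_t(p)|\to\infty$ both as $t\to+\infty$ and as $t\to-\infty$. The flow \emph{cycles} if almost every point is recurrent.
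\end{definition}

\begin{theorem}[\textbf{Hopf} \cite{Hopf}]\label{thm:hopf}
If $\phi_t$ preserves volume, then almost every point is either recurrent in both directions of time or escaping.
\end{theorem}
\begin{proof}
Given a ball, let $W$ be the set of its points that never return to it at a positive integer time. The sets $\phi_k(W)$, $k\in\mathbb Z$, are disjoint. So for any ball $\mathcal B$ we have $\sum_k\nu(W\cap\phi_{-k}\mathcal B)\le\nu(\mathcal B)$. By the Borel--Cantelli lemma and the bound on the speed, almost every point of $W$ is escaping. Countably many sets $W$ cover the non-recurrent points. The same argument applies with time reversed.
\end{proof}

\subsection{Replicator Dynamics in Logarithmic Coordinates}
We use the standard coordinates $\yy=\Pi\log\xx$ and $\zz=\Pi\log\ww$. They map the interior of $\Delta_n\times\Delta_n$ diffeomorphically onto $V\times V$, with inverse $x_i=e^{y_i}/\sum_je^{y_j}$, $w_i=e^{z_i}/\sum_je^{z_j}$. Tending to infinity in $V\times V$ means tending to the boundary of $\Delta_n\times\Delta_n$. The system (\ref{eq:dyn}) becomes
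\begin{equation}\label{eq:log}
\yy'=\PP\xx+\Pi\MM\ww,\qquad \zz'=-\Pi\xx ,
\end{equation}
and from now on $\phi_t$ is its flow. The field is bounded. Its divergence is the trace of $\PP(\mathrm{diag}(\xx)-\xx\xx^\top)$, which is zero because one factor is antisymmetric and the other symmetric.

\section{Our results}

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $\mu_1,\dots,\mu_n>0$.
\begin{enumerate}
\item[(i)] Almost every initial position of (\ref{eq:dyn}) is recurrent or escaping. Every trajectory satisfies
\[
\liminf_{t\to\infty}\frac1t\int_0^tx_i\;\ge\;\frac{\mu_{\min}}{n\,\mu_{\max}}\qquad\text{for all }i.
\]
\item[(ii)] There are an absolute constant $\epsilon_0>0$, finite sets $E_n\subset(0,\infty)$ and numbers $\rho_n(m)>0$ such that, in each of the cases below, (\ref{eq:dyn}) cycles if and only if $\mu_1=\dots=\mu_n$:
\begin{enumerate}
\item[(a)] $n=3$ and $\mu_{\max}\le\epsilon_0$;
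\item[(b)] $n=3$ and $\mu_{\max}\le2\mu_{\min}$;
\item[(c)] $\max_i|\mu_i-m|<\rho_n(m)$ for some $m\in(0,2]\setminus E_n$;
\item[(d)] $\max_i|\mu_i-m|<\rho_n(m)$ for some $m\in(0,\infty)\setminus E_n$, and at least $n-1$ of the $\mu_i$ coincide.
\end{enumerate}
In these cases, if the $\mu_i$ are not all equal, the escaping points have positive measure.
\end{enumerate}
\end{theorem}

\subsection{The flow at large scale}

\begin{definition}[\textbf{Limit trajectory}]
A \emph{limit trajectory} is a Lipschitz curve $(\yy(t),\zz(t))$ in $V\times V$ that satisfies (\ref{eq:log}) almost everywhere, for some measurable $\xx(t),\ww(t)\in\Delta_n$ supported on the maximal coordinates of $\yy(t)$ and $\zz(t)$ respectively. It is in \emph{state} $(i,j)$ when $\xx=\ee_i$ and $\ww=\ee_j$.
\end{definition}

In state $(i,j)$ we have, modulo multiples of $\one$,
\begin{equation}\label{eq:vel}
\yy'=\ee_{i+1}-\ee_{i-1}+\mu_j\ee_j,\qquad \zz'=-\ee_i .
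\end{equation}
Limit trajectories need not be unique, so the next lemma quantifies over all of them.

\begin{lemma}\label{lem:transfer}
Let $\mathcal A$ be compact, $\mathcal O$ open and $\mathcal F$ closed in $V\times V$. Suppose that every limit trajectory starting in $\mathcal A$ lies in $\mathcal O$ at some time $t>0$ and avoids $\mathcal F$ on $[0,t]$. Then there are $R_0,\tau_0,\tau_1>0$ such that, for $R\ge R_0$, every orbit of $\phi$ starting in $R\mathcal A$ lies in $R\mathcal O$ at some time $t\in[R\tau_0,R\tau_1]$ and avoids $R\mathcal F$ on $[0,t]$. The same holds with time reversed.
\end{lemma}
\begin{proof}
Otherwise there are $R_k\to\infty$ and $p_k\in\mathcal A$ for which the conclusion fails with $\tau_0=1/k$ and $\tau_1=k$. The curves $t\mapsto R_k^{-1}\phi_{R_kt}(R_kp_k)$ are uniformly Lipschitz. Along a subsequence they converge locally uniformly, and the associated functions $\xx,\ww$ converge weak-$*$. As (\ref{eq:log}) is linear in $(\xx,\ww)$, it holds in the limit. If a coordinate of the limit curve is not maximal at time $t$, the corresponding probability tends to $0$ at time $t$. Hence the limit is a limit trajectory starting in $\mathcal A$. Reaching $\mathcal O$ at a given time while avoiding $\mathcal F$ is an open condition, so it holds for large $k$, a contradiction.
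\end{proof}

\subsection{A cycle of $2n$ states}

We look for limit trajectories that, for successive integers $k$, spend time $s_k$ in state $(k,k)$ and then time $t_k$ in state $(k,k+1)$. They are governed by the recurrence
\begin{equation}\label{eq:rec}
\sum_{i=k-n+1}^{k-1}a_is_i+s_k-s_{k-1}=a_k\sum_{i=k}^{k+n-2}s_i\qquad(k\in\mathbb Z).
\end{equation}
Its coefficients have period $n$, and its two extreme coefficients are nonzero. So any $2n-3$ consecutive values determine a unique solution, and the backward shift $(\Sh s)_k=s_{k-n}$ is an invertible linear map on the $(2n-3)$-dimensional space of solutions.

\begin{lemma}\label{lem:cycle}
Suppose that $\Sh$ has a simple eigenvalue $u>1$ with a positive eigenvector $s^*$, and that all other eigenvalues have modulus less than $u$. Then (\ref{eq:dyn}) does not cycle.
\end{lemma}
\begin{proof}
For a real solution $s$ put $t_k=s_{k+1}+\dots+s_{k+n-1}$ and $T_k=s_k+t_k$. Define $p_k(s)\in V\times V$ by $y_k=y_{k-1}$ and
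\begin{align*}
z_k-z_{k+j}&=s_k+\dots+s_{k+j-1} &&(1\le j\le n-1),\\
y_k-y_{k-j}&=T_{k-j+1}+\sum_{i=k-j+1}^{k-1}\mu_is_i &&(2\le j\le n-1).
\end{align*}
The first line determines $s_k,\dots,s_{k+n-2}$, and the second then determines $s_{k-1},\dots,s_{k-n+2}$ in turn. So $p_1$ is an isomorphism from the solution space onto the hyperplane $\Sigma=\{y_1=y_0\}$. We use it to regard $\Sh$ as a map of $\Sigma$. Note that $p_{1-n}(s)=p_1(\Sh s)$.

Start at $p_k(s)$, and move with the velocity of state $(k,k)$ for time $s_k$ and then with that of state $(k,k+1)$ for time $t_k$. By (\ref{eq:vel}), $y_k$ gains $\mu_ks_k$, $y_{k+1}$ gains $T_k+\mu_{k+1}t_k$, and $y_{k-1}$ and $z_k$ each lose $T_k$. Equation (\ref{eq:rec}) at index $k+1$ can be written as
\[
T_{k-n+2}+\sum_{i=k-n+2}^{k}\mu_is_i=T_k+\mu_{k+1}t_k ,
\]
which says that $y_{k+1}=y_k$ at the end. Comparing the other differences, the endpoint is $p_{k+1}(s)$.

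If the $s_i$ involved are positive, this path is a limit trajectory. Indeed, $z_k$ is the unique maximum of $\zz$ before time $s_k$, and $z_{k+1}$ is afterwards. The gap $y_k-y_{k+1}$ is positive at the start, equals $a_{k+1}t_k$ at the break, vanishes at the end, and is linear in between. No other coordinate of $\yy$ gains on $y_k$. The path is also the only limit trajectory through its points, in either direction of time. Indeed, near the tie in $\zz$ we have $(z_{k+1}-z_k)'=1$, and near the tie $y_{k+1}=y_k$ we have $(y_{k+1}-y_k)'=a_{k+1}$, for every allowed $(\xx,\ww)$. So ties last for an instant only.

Let $p^*=p_1(s^*)$. On the $\Sh$-invariant complement of $p^*$ in $\Sigma$, choose a norm in which $\Sh$ has norm less than $u$; below, $q$ ranges over this complement. Let $v\notin\Sigma$ be the velocity of state $(1,1)$. For small $\delta>0$ put
\begin{align*}
\mathcal A&=\{p^*+q+\tau v:\ \|q\|\le\delta,\ s_1^*/3\le\tau\le2s_1^*/3\},\\
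\mathcal O&=\{\alpha(p^*+q+\tau v):\ \alpha>\sqrt u,\ \|q\|<\delta,\ s_1^*/3<\tau<2s_1^*/3\}.
\end{align*}
The backward limit trajectory from a point of $\mathcal A$ passes through $p^*+q$ and follows the path above for one full turn. It therefore passes through $up^*+\Sh q+\frac12us_1^*v\in\mathcal O$. These paths form a compact family with $\yy\ne0$, so they avoid a closed ball $\mathcal F$ around the origin.

By Lemma \ref{lem:transfer}, for $R\ge R_0$ each backward orbit from $R\mathcal A$ reaches $R'\mathcal A$, for some $R'>\sqrt u\,R$, while avoiding $R\mathcal F$. Iterating, it tends to infinity. The set $\bigcup_{R\ge R_0}R\mathcal A$ has interior points, and by Theorem \ref{thm:hopf} almost all of them are escaping.
\end{proof}

\begin{lemma}\label{lem:three}
If $n=3$ and $\mu_{\min}<\mu_{\max}\le2\mu_{\min}$, the hypothesis of Lemma \ref{lem:cycle} holds.
\end{lemma}
\begin{proof}
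Let $\Sh s=us$, and put $q_k=\mu_ks_k$ and $c_k=(a_{k-1}-ua_k)/\mu_k$. Then (\ref{eq:rec}) reads
\begin{equation}\label{eq:q}
q_{k-1}=q_k+c_{k+1}q_{k+1},\qquad q_{k-3}=uq_k .
\end{equation}
This is a system for $(q_1,q_2,q_3)$ with rows $(1,c_2,-u)$, $(-1,1,c_3)$, $(c_1/u,-1,1)$. So the eigenvalues are the roots of the cubic
\[
\chi(u)=c_1c_2c_3+u(1+c_1+c_2+c_3)-u^2 .
\]
Its constant term is $\prod_k a_k/\mu_k$ and its leading coefficient is the negative of this, so its roots have product $1$. Also $\det\Sh=\prod_ka_k/a_{k+1}=1$. Hence the multiplicities of roots and of eigenvalues agree as well.

Let $r_k=\mu_{k-1}/\mu_k\ge\frac12$, so that $r_1r_2r_3=1$. At $u=1$ we have $c_k=r_k-1$, and
\[
\chi(1)=\sum_k\Big(2r_k-\frac1{r_k}-1\Big)=\sum_k\Big(2r_k-\frac1{r_k}-1-3\log r_k\Big)>0 .
\]
The inequality holds because the last summand vanishes at $r=1$ and has derivative $(2r-1)(r-1)/r^2$, and not all $r_k$ equal $1$. At $u=-1$ we have $c_k>1+r_k$. The expression $c_1c_2c_3-\sum_kc_k-2$ is increasing in each variable on $(1,\infty)^3$, so $\chi(-1)>\sum_k1/r_k-3\ge0$.

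Thus $\chi$ has a root $u_*>1$. The remaining monic quadratic factor is positive at $\pm1$ and has constant term $1/u_*\in(0,1)$. Its roots therefore lie in the open unit disc.

An eigenvector for $u_*$ has no zero entry. For if $q_k=0$, then (\ref{eq:q}) gives $c_{k+1}q_{k+1}=q_{k-1}=q_{k-2}=u_*q_{k+1}$, and $q_{k+1}\neq0$ since $q\ne0$. Then $c_{k+1}=u_*$, that is, $1+\mu_k=u_*(1+2\mu_{k+1})$. This contradicts $\mu_k\le2\mu_{k+1}$.

Finally, move the parameters along a segment to a positive constant vector. Before the endpoint the hypotheses persist, so $u_*$ and a unit eigenvector vary continuously and no entry changes sign. At the endpoint the $c_k$ are equal, and negative for $u>1$, so $\chi<0$ on $(1,\infty)$. Hence $u_*\to1$. For $u=1$ and equal parameters, (\ref{eq:q}) has only constant solutions. So all entries of the eigenvector have the same sign along the whole segment.
\end{proof}

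\begin{lemma}\label{lem:near}
For suitable $E_n$ and $\rho_n$, the hypothesis of Lemma \ref{lem:cycle} holds in cases (c) and (d) whenever $n\ge4$ and the $\mu_i$ are not all equal.
\end{lemma}
\begin{proof}
Write $\mu_k=\bar\mu+\sum_\omega\eta_\omega\omega^k$, where $\omega$ ranges over the $n$-th roots of unity other than $1$. Put $a=1+\bar\mu$ and
\[
B(\lambda)=\sum_{j=1}^{n-1}\lambda^{-j},\qquad C(\lambda)=\sum_{j=0}^{n-2}\lambda^j,\qquad A(\lambda)=a\big(B(\lambda)-C(\lambda)\big)+1-\lambda^{-1}.
\]
On the sequence $s_k=\lambda^k$, the left side of (\ref{eq:rec}) minus the right side is
\begin{equation}\label{eq:symbol}
A(\lambda)\lambda^k+\sum_\omega\eta_\omega\big(B(\lambda\omega)-C(\lambda)\big)(\lambda\omega)^k .
\end{equation}
For $\lambda=e^{2i\beta}$ and $D(\beta)=\sin((n-1)\beta)/\sin\beta$ we have
\begin{equation}\label{eq:trig}
B=e^{-in\beta}D,\qquad C=e^{i(n-2)\beta}D,\qquad A=2ie^{-i\beta}\sin\beta\,(1-aD^2).
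\end{equation}

\emph{Equal parameters.} In $(0,\pi)$, the function $D^2$ vanishes at the even multiples of $\pi/(2n-2)$ and is at least $1$ at the odd multiples. So $aD^2=1$ has at least $2n-4$ solutions there. Together with $\lambda=1$ they give all $2n-3$ roots of $A$, which are thus simple and of modulus $1$. For $\eta=0$ the eigenvalues of $\Sh$ are the numbers $\lambda^{-n}$, with $\lambda$ a root.

Let $E_n$ be the set of $\bar\mu>0$ for which two of these eigenvalues coincide, that is, $A(\lambda)=A(\lambda\omega)=0$ for some $\lambda,\omega$. Neither root can be $1$, since $A(\omega)=-\bar\mu(1-\bar\omega)$. So we need $D(\beta)^2=D(\beta-\pi l/n)^2=1/a$ for some $0<l<n$. The first equality is an equation between trigonometric polynomials that fails at $\beta=0$. It has finitely many solutions modulo $\pi$, so $E_n$ is finite.

\emph{Perturbation.} Let $\bar\mu$ be near $m\notin E_n$. Near each root of $A$ we look for $\lambda$ and a solution $s_k=\lambda^k(1+\sum_\omega v_\omega\omega^k)$, which is an eigenvector of $\Sh$ for $\lambda^{-n}$. By (\ref{eq:symbol}), the equations at the frequencies $\omega\neq1$ have a unique solution, analytic in all the data, and
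\[
v_\omega=-\eta_\omega\frac{B(\lambda\omega)-C(\lambda)}{A(\lambda\omega)}+O(|\eta|^2).
\]
The remaining equation is $A(\lambda)+\sum_\omega\overline{\eta_\omega}\,v_\omega(B(\lambda)-C(\lambda\omega))=0$. By the implicit function theorem, each root $\lambda$ of $A$ continues to a solution $\lambda(\eta)$ with
\begin{equation}\label{eq:second}
\log|\lambda(\eta)|=\sum_\omega|\eta_\omega|^2J(\lambda,\omega)+O(|\eta|^3),\qquad
J(\lambda,\omega)=\mathrm{Re}\,\frac{N}{\lambda A'(\lambda)A(\lambda\omega)},
\end{equation}
where $N=(B(\lambda\omega)-C(\lambda))(B(\lambda)-C(\lambda\omega))$. The error is uniform for $\bar\mu$ near $m$. The $2n-3$ numbers $\lambda(\eta)^{-n}$ are distinct, so they are all the eigenvalues of $\Sh$.

\emph{The root $1$.} Here $N=-n(n-1+\bar\omega)$ and $A'(1)=1-a(n-1)^2$. Since $\mathrm{Re}\,\frac{n-1+\bar\omega}{1-\bar\omega}=\frac{n-2}2$,
\begin{equation}\label{eq:radial}
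J(1,\omega)=-\frac{n(n-2)}{2\bar\mu\,(a(n-1)^2-1)}<-\frac{n(n-2)}{2a\bar\mu\,(n-1)^2}.
\end{equation}
The eigenvalue continuing $1$ is real, because it is simple. By (\ref{eq:radial}) it exceeds $1$ for small $\eta\ne0$. Its eigenvector is close to the constant sequence over one period, and hence positive. To prove that it is dominant, we compare (\ref{eq:radial}) with the other roots.

\emph{The other roots.} Let $\lambda=e^{2i\beta}$ with $0<\beta<\pi$. Then $\sin^2((n-1)\beta)=a^{-1}\sin^2\beta$. Conjugate eigenvalues have equal moduli, so after replacing $\beta$ by $\pi-\beta$ if necessary we may assume
\[
(n-1)\beta\equiv\gamma\pmod\pi,\qquad 0<\gamma<\min(\beta,\pi-\beta).
\]
Differentiating (\ref{eq:trig}) gives $\lambda A'(\lambda)=-2e^{-i\beta}G$, where
\[
G=(n-1)\sin\beta\cot\gamma-\cos\beta=(n-1)\sqrt{\bar\mu+\cos^2\beta}-\cos\beta\ \ge\ \sqrt{n(n-2)\bar\mu}.
\]
The last step is the Cauchy--Schwarz inequality. Write $\omega=e^{-2i\psi}$ with $\psi=\pi l/n\in(0,\pi)$, and put $\tilde\beta=\beta-\psi$ and $\tilde D=D(\tilde\beta)$. By (\ref{eq:trig}),
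\[
e^{i(\beta+\tilde\beta)}N=2D\tilde D\cos\big((n-1)(\beta+\tilde\beta)\big)-D^2e^{-i\psi}-\tilde D^2e^{i\psi},
\]
whose imaginary part is $a^{-1}(1-a\tilde D^2)\sin\psi$. Also
\[
e^{i(\beta+\tilde\beta)}\lambda A'(\lambda)A(\lambda\omega)=-4iG\sin\tilde\beta\,(1-a\tilde D^2).
\]
The factor $1-a\tilde D^2$, which may be small, cancels from the real part of the quotient:
\begin{equation}\label{eq:J}
J(\lambda,\omega)=\frac{\sin\psi}{4aG\,\sin(\psi-\beta)} .
\end{equation}

\emph{Case (c).} If $\psi>\beta$ then $J>0$. If $\psi<\beta$, then $n(\beta-\psi)$ is positive and congruent modulo $\pi$ to $\beta+\gamma\in(\beta,\pi)$, so $\beta-\psi>\beta/n$. Therefore
\[
\frac{\sin\psi}{\sin(\beta-\psi)}=\sin\beta\cot(\beta-\psi)-\cos\beta<\frac{\sin((n-1)\beta/n)}{\sin(\beta/n)}\le n-1 .
\]
In both cases $J(\lambda,\omega)>-(n-1)/\big(4a\sqrt{n(n-2)\bar\mu}\big)$. Comparing with (\ref{eq:radial}), we get $J(\lambda,\omega)>J(1,\omega)$ for all $\omega$ provided that $\bar\mu\le4(1-(n-1)^{-2})^3$. For $n\ge4$ this bound exceeds $2.8$. Dominance now follows from (\ref{eq:second}).

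\emph{Case (d).} Now $|\eta_\omega|$ does not depend on $\omega$. From (\ref{eq:J}) and the identity $\sum_{l=0}^{n-1}\cot(\pi l/n-\beta)=-n\cot n\beta$,
\[
4aG\sum_\omega J(\lambda,\omega)=n\cos\beta-n\sin\beta\cot n\beta=\frac{n\sin\gamma}{\sin(\beta+\gamma)}>0 .
\]
So for small $\eta\neq0$ all the other eigenvalues lie inside the unit circle, with no upper bound needed on $\bar\mu$.
\end{proof}

\subsection{Weak feedback with arbitrary ratios}

In this subsection $n=3$ and $\epsilon=\mu_{\max}$ is small. All implied constants are absolute; in particular they do not depend on the ratios of the $\mu_i$. We write $X\approx Y$ for $X=(1+O(\epsilon))Y$. Put
\[
h=3\max_iy_i,\qquad \zeta=\zz-\tfrac13\PP\yy,\qquad \theta_j=\sqrt{\mu_{\min}/\mu_j}\in(0,1].
\]
Then $|y_i-y_j|\le h$, $|z_i-\zeta_i|\le h/3$ and $z_1-z_2=\zeta_1-\zeta_2+y_3$. Since $\PP^2=-3\Pi$, every limit trajectory satisfies, almost everywhere,
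\begin{equation}\label{eq:slow}
\zeta_i'=\tfrac13(\mu_{i+1}w_{i+1}-\mu_{i-1}w_{i-1}),\qquad h'=\sum_j\mu_jw_j(3x_j-1).
\end{equation}
While $\ww=\ee_j$ we also have $(y_{j-1}-y_{j+1})'=1-3x_j$. Hence
\begin{equation}\label{eq:pure}
\zeta_j\ \text{ and }\ h+\mu_j(y_{j-1}-y_{j+1})\ \text{ are constant while }\ww=\ee_j .
\end{equation}
So on such an interval, however long, $h$ changes only by a factor $\approx1$.

While $h>0$, the maximal coordinate of $\yy$ runs through $1,2,3$ in cyclic order. This is because $(y_{k+1}-y_k)'\approx1$ whenever $\xx$ is supported on $\{k,k+1\}$. Call the interval on which $\xx=\ee_k$ \emph{stage $k$}, and call consecutive stages $1,2,3$ a \emph{round}. Stage $k$ begins with $y_k-y_{k+1}=h$, so it lasts for time $\approx h$. By (\ref{eq:slow}), during a round $h$ changes by a factor $\approx1$ and $\zeta$ changes by $O(\epsilon h)$.

Define the \emph{sector} $W_j=\{\zeta_{j-1}\le0,\ \zeta_{j+1}\le0\}$. Its \emph{axis} is the part where $\zeta_{j-1}=\zeta_{j+1}$.

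\begin{lemma}\label{lem:passage}
There are absolute constants $\epsilon_1,\delta_1>0$ with the following property. Let $\epsilon\le\epsilon_1$, and let a limit trajectory start in $W_j$ with $\zeta_j=\ell>0$ and $h=\theta_jH$, where $0\le H\le\delta_1\ell$. Then it leaves $W_j$, enters $W_{j-1}$ without meeting a sector in between, and stays there until it reaches the axis. Until it leaves $W_j$ we have $\zeta_j=\ell$ and $h\approx\theta_jH$. From its entry into $W_{j-1}$ until it reaches the axis,
\begin{equation}\label{eq:gain}
h\approx\theta_{j-1}H,\qquad
\zeta_{j-1}=\ell+\frac H3\Big(\frac{2\theta_{j-1}^2}{\theta_{j-1}+\theta_j}-\theta_j\Big)+O(\epsilon H).
\end{equation}
\end{lemma}
\begin{proof}
By cyclic symmetry take $j=2$. We follow the trajectory for as long as $z_3$ is not maximal, so that $w_3=0$, and check in Step 4 that this covers the whole passage.

\emph{Step 1: one round.} Let $g$ and $d$ be the values of $h$ and $z_1-z_2$ at the start of a round, and let $f=(g-(1-\mu_1)d)/a_2$. A superscript $+$ refers to the next round. The difference $z_1-z_2$ has slopes $-1,1,0$ in stages $1,2,3$. There are three types of round.

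\emph{Type I: $d<0$.} If $z_1-z_2$ stays negative, then $\ww=\ee_2$ throughout, $g^+=g$ by (\ref{eq:pure}), and the next round has type I. Suppose it does not. Stage 1 lasts $g/a_2$ and ends with $y_2-y_3=g/a_2$. In stage 2 the difference $z_1-z_2$ needs more than time $g/a_2$ to reach zero. Meanwhile $y_2-y_3$ falls at rate $1-\mu_2$, and afterwards it falls at rate $1$. So $0\le d^+\le\mu_2g$, and the next round has type II. This includes the case $d^+=0$, in which $\ww$ may be mixed during stage 3.

\emph{Type II: $d\ge0$ and $f>0$.} By (\ref{eq:vel}) the round is as follows.
\[
\begin{array}{c|ccccc}
\text{state}&(1,1)&(1,2)&(2,2)&(2,1)&(3,1)\\ \hline
\yy'\bmod\one&(\mu_1,1,-1)&(0,a_2,-1)&(-1,\mu_2,1)&(\mu_1-1,0,1)&(a_1,-1,0)\\
\text{duration}&d&f&f&d^+&g^+
\end{array}
\]
Here $d^+=a_1d+\mu_2f$ and $a_1g^+=a_2f+(1-\mu_1)d^+$. With $\kappa=\mu_1(1-\mu_1)/a_2\approx\mu_1$, this gives
\begin{equation}\label{eq:map}
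d^+=a_1d+\mu_2f,\qquad f^+=(f-\kappa d^+)/a_1 ,
\end{equation}
a linear map of determinant $1$. Along consecutive rounds of type II, $d$ increases, $f$ decreases, and $d/f$ grows by at least $\mu_2$ each time. Once $d/f\ge1/\kappa$ we get $f^+\le0$. So the number of these rounds is bounded in terms of the parameters, and they are followed by type III.

\emph{Type III: $f\le0$.} Stage 1 ends no later than $z_1-z_2$ reaches zero, so $\ww=\ee_1$ almost everywhere in the round. Then $g^+=g$ and $d^+=d+\mu_1g/(1-\mu_1)$, and the next round has type III.

\emph{Step 2: the change in $h$.} Assume $H>0$. Initially $z_2-z_1\ge\ell-O(H)$, and stages last $O(H)$. So for small $\delta_1$ we have $\ww=\ee_2$ up to the first full round, which has type I. Rounds of type I cannot continue forever, since $\zeta_1$ grows at rate $\mu_2/3$ while $\ww=\ee_2$. Number the rounds of type II by $0,\dots,K-1$, so that round $K$ has type III. By Step 1 and (\ref{eq:pure}), at the start of round $0$,
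\begin{equation}\label{eq:entry}
f_0\approx g_0\approx\theta_2H,\qquad d_0=O(\mu_2g_0),\qquad \zeta_1=\ell-g_0/3+O(\epsilon H).
\end{equation}
The last relation uses $\zeta_2=\ell+O(\epsilon H)$ and $y_3=g_0/3$. At the other end, $-\kappa d_K<f_K\le0$ by (\ref{eq:map}), and so $d_K\approx g_K$.

Having determinant $1$, the map (\ref{eq:map}) preserves the form
\[
d^+f-f^+d=\kappa d^2+b\,df+\mu_2f^2,\qquad b=a_1-\frac{1-\kappa\mu_2}{a_1}=O(\mu_1).
\]
Its value is $\approx\mu_2g_0^2$ in round $0$ and $\approx\mu_1g_K^2$ in round $K$. Therefore
\begin{equation}\label{eq:adiab}
\mu_1g_K^2\approx\mu_2g_0^2,\qquad\text{that is,}\qquad g_K\approx\theta_1H .
\end{equation}
It follows that $d_0=O(\sqrt{\mu_1\mu_2}\,g_K)=O(\epsilon g_K)$, and likewise $f_K=O(\epsilon g_0)$.

\emph{Step 3: the change in $\zeta_1$.} Let $X=\sum_{k=0}^Kd_k$ and $Y=\sum_{k=0}^Kf_k$. Both $d_k$ and $f_k$ solve $v_{k+1}+v_{k-1}=cv_k$, where $c$ is the trace of (\ref{eq:map}). The solutions with $v_k=v_{K-k}$ are determined by their middle value, so they form a line. Thus $d_k+d_{K-k}$ and $f_k+f_{K-k}$ are proportional sequences, and
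\[
X=\frac{d_0+d_K}{f_0+f_K}\,Y\approx\frac{g_K}{g_0}\,Y .
\]
Summing $d_{k+1}-d_k=\mu_1d_k+\mu_2f_k$ gives
\[
\mu_1X+\mu_2Y=a_1d_K+\mu_2f_K-d_0\approx g_K .
\]
By (\ref{eq:adiab}), $\mu_1X\approx\mu_2Yg_0/g_K$. Hence $\mu_2Y\approx g_K^2/(g_0+g_K)$. In round $k<K$ we have $\ww=\ee_2$ for time $2f_k$. So by (\ref{eq:slow}) the rounds of type II increase $\zeta_1$ by
\[
\frac23\mu_2(Y-f_K)=\frac23\,\frac{g_K^2}{g_0+g_K}+O(\epsilon H).
\]
From round $K$ on, $\ww=\ee_1$. Now (\ref{eq:pure}), (\ref{eq:entry}) and (\ref{eq:adiab}) give (\ref{eq:gain}).

\emph{Step 4: the itinerary.} At first $\zeta_2=\ell$ is fixed, $\zeta_1$ increases and $\zeta_3$ decreases. In the last round of type I and the rounds of type II we have $h=O(H)$, because $d_k\le d_K$ and $f_k\le f_0$. There $z_1-z_2=O(H)$ and $\zeta_1$ is monotone, so $\zeta_1,\zeta_2=\ell+O(H)$. Afterwards $\zeta_1$ is fixed, while $\zeta_2$ decreases and $\zeta_3$ increases at constant rate until they meet. This is the stated itinerary. Throughout, $\zeta_3\le0$, $\max(\zeta_1,\zeta_2)=\ell+O(H)$ and $h=O(H)$. For small $\delta_1$ this keeps $z_3$ at least $\ell/2$ below the maximum, so there is no first time at which $z_3$ is maximal.

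\emph{Step 5: the case $H=0$.} We claim that $h$ stays zero while $z_3$ is not maximal. Otherwise $h$ vanishes at some time and is positive on an interval just after it. Then infinitely many rounds accumulate at that time, with $g\to0$. But by Step 1 the types occur in the order I, II, III, and $g$ changes in only finitely many rounds, a contradiction. So $\yy=0$ and $\zz=\zeta$. Since $(\zeta_1-\zeta_2)'=(\mu_1w_1+\mu_2w_2)/3>0$, the environment switches from $\ee_2$ to $\ee_1$ at the instant when $\zeta_1=\zeta_2=\ell$. The lemma follows in this case too.
\end{proof}

\begin{lemma}\label{lem:weak}
There is an absolute $\epsilon_0>0$ such that (\ref{eq:dyn}) does not cycle if $n=3$ and $2\mu_{\min}<\mu_{\max}\le\epsilon_0$.
\end{lemma}
\begin{proof}
Fix an absolute $\delta>0$ so small that Lemma \ref{lem:passage} can be applied three times in a row when $H\le\delta\ell$. This takes a limit trajectory from $W_2$ once around to the axis of $W_2$. On its return $H$ has changed by a factor $\approx1$, and $\ell$ has increased by $(\Gamma+O(\epsilon))H$, where
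\[
\Gamma=\frac13\sum_j\Big(\frac{2\theta_{j-1}^2}{\theta_{j-1}+\theta_j}-\theta_j\Big)=\frac16\sum_j\frac{(\theta_{j-1}-\theta_j)^2}{\theta_{j-1}+\theta_j}.
\]
The second equality follows from $\frac{2p^2}{p+q}-q=\frac{(p-q)^2}{2(p+q)}+\frac32(p-q)$. One $\theta_j$ equals $1$ and another is below $1/\sqrt2$, so $\Gamma>1/150$. Thus, for small $\epsilon$, a turn takes the ratio $r=H/\ell$ to at most $(1+O(\epsilon))\,r/(1+r/200)$.

Let $\delta'=\delta/(1+\delta/400)$ and $\delta''=(\delta+\delta')/2$. Define the closed cones
\[
\mathcal K=W_2\cap\{h\le\delta'\theta_2\zeta_2\},\qquad
\mathcal C=W_2\cap\{\delta''\theta_2\zeta_2\le h\le\delta\theta_2\zeta_2\}.
\]
Their nonzero points have $\zeta_2>0$. If $\epsilon$ is below an absolute constant $\epsilon_0$, every turn from a nonzero point of $\mathcal K\cup\mathcal C$ ends in the interior of $\mathcal K$, and every turn from a nonzero point of $\mathcal K$ avoids $\mathcal C$.

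Apply Lemma \ref{lem:transfer} with $\mathcal A$ the set of unit vectors of $\mathcal K$, $\mathcal O=\mathrm{int}\,\mathcal K$ and $\mathcal F=\mathcal C$, and iterate. We obtain a ball $\mathcal B_0$ around the origin such that an orbit of $\phi$ starting in $\mathcal K$ cannot reach $\mathcal C$ without meeting $\mathcal B_0$. Apply the lemma again with $\mathcal A$ a closed ball $U\subset\mathcal C\setminus\{0\}$ and $\mathcal F=\emptyset$. For large $R$, each orbit from $RU$ reaches $\mathcal K$ within time $R\tau_1$. Consequently,
\begin{equation}\label{eq:short}
\text{an orbit segment from $RU$ to $RU$ that avoids $\mathcal B_0$ lasts at most $R\tau_1$.}
\end{equation}

It remains to see that few orbits from $RU$ meet $\mathcal B_0$. The speed is bounded, so there is a ball $\mathcal B$ such that an orbit in $\mathcal B_0$ at time $t$ is in $\mathcal B$ at time $\lceil t\rceil$. Take $R$ so large that $RU\cap\mathcal B=\emptyset$. Let $U_k$ be the set of points of $RU$ whose first positive integer time in $\mathcal B$ is $k$. Their orbits avoid $\mathcal B_0$ on $[0,k-1]$. If $p\in\phi_k(U_k)\cap\phi_l(U_l)$ with $k>l\ge1$, the segment from $\phi_{-k}(p)$ to $\phi_{-l}(p)$ is as in (\ref{eq:short}), so $k-l\le R\tau_1$. Each point of $\mathcal B$ thus lies in at most $R\tau_1+1$ of the sets $\phi_k(U_k)$. By volume preservation,
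\[
\sum_k\nu(U_k)\le(R\tau_1+1)\,\nu(\mathcal B),\qquad\text{whereas}\qquad \nu(RU)=R^4\nu(U).
\]
For large $R$, therefore, a set of interior points of $RU$ of positive measure never reaches $\mathcal B_0$. By (\ref{eq:short}) these points are not recurrent.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The dichotomy in (i) is Theorem \ref{thm:hopf} applied to (\ref{eq:log}). Let $L(\yy)=\log\sum_ie^{y_i}$, which is the log-barrier of \cite{Mai} divided by $n$. On $V$ it is proper and satisfies $L(\yy)\ge\max_iy_i\ge0$. Along (\ref{eq:log}),
\[
L(\yy)'=\sum_j\mu_jw_j\Big(x_j-\frac1n\Big)\le\mu_{\max}\,\ww^\top\xx-\frac{\mu_{\min}}n,\qquad L(\zz)'=\frac1n-\ww^\top\xx .
\]
Integrating these relations and $z_i'=1/n-x_i$, we get
\[
\int_0^tx_i\ \ge\ \frac tn-L(\zz(t))+z_i(0)\ \ge\ \int_0^t\ww^\top\xx-c_1\ \ge\ \frac{\mu_{\min}}{n\mu_{\max}}\,t-c_2,
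\]
with $c_1,c_2$ independent of $t$. This proves (i).

If all $\mu_i$ equal $\mu$, then $L(\yy)+\mu L(\zz)$ is constant. No point escapes, so the system cycles; this direction is the theorem of \cite{Mai}.

Suppose that the $\mu_i$ are not all equal. In case (b), Lemmas \ref{lem:cycle} and \ref{lem:three} show that the system does not cycle. This also covers (c) and (d) for $n=3$, with $E_3=\emptyset$ and $\rho_3(m)=m/3$. Case (a) follows from (b) and Lemma \ref{lem:weak}. For $n\ge4$, cases (c) and (d) follow from Lemmas \ref{lem:cycle} and \ref{lem:near}. The last assertion of the theorem then follows from (i).
\end{proof}

Escape is a property of the pair $(\xx,\ww)$. For three species and strong feedback, we can show that it affects the population itself.

\begin{corollary}\label{cor:species}
Let $n=3$, $\mu_{\min}<\mu_{\max}\le2\mu_{\min}$ and $\mu_{\max}\ge1$. Then $\liminf_{t\to\infty}\min_ix_i(t)=0$ for a set of initial positions of positive measure.
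\end{corollary}
\begin{proof}
Suppose that an escaping orbit has all $x_i(t)\ge c>0$ for $t\ge0$. Then $\yy$ is bounded and $|\zz|\to\infty$. Rescale the orbit after time $k$ by $R_k=|\zz(k)|$, as in Lemma \ref{lem:transfer}. We obtain a limit trajectory with $\yy\equiv0$, $\zz(0)\ne0$ and all $x_i\ge c$. By (\ref{eq:slow}), $\zz=\zeta$ travels around the triangle on which $\max_i\zeta_i$ is constant, so each $\ww=\ee_j$ occurs on some interval. There $\yy'=0$ forces $x_{j-1}=(1-\mu_j)/3$. This is impossible when $\mu_j\ge1$.
\end{proof}

\section{Discussion}

In the ranges of Theorem \ref{thm:main}(ii), the equal strengths assumed in \cite{Mai} are necessary as well as sufficient for cycling. For example, three species with strengths $(0.1,0.1,0.1)$ cycle, while strengths $(0.1,0.1,0.1001)$ do not. The proof suggests why simulations can miss this. The growth rate (\ref{eq:second}) is only quadratic in the differences between the parameters, and the escaping points that we construct lie close to the boundary.

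We have not classified all parameters. The cases left open include three species with both a large ratio and feedback that is not weak, and $n\ge4$ away from equal strengths. We know of no unequal positive parameters that cycle, and it is natural to ask whether any exist. We have not computed $\epsilon_0$ or $\rho_n(m)$.

We also do not know whether recurrent and escaping points can both have positive measure, or whether the conclusion of Corollary \ref{cor:species} holds for weak feedback. The latter matters biologically: Theorem \ref{thm:main}(i) protects each species on average, but in a finite population one deep enough trough means extinction.

\end{document}
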